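# How much can the spatial sign kernel lose? Uniform-over-dimension efficiency bounds for location tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chowdhury, Dutta and Genton proposed a class of unscaled kernel-based location tests for data of any dimension. Its two main members use the difference kernel and the spatial sign kernel. In dimension one, the Hodges–Lehmann theorem says that the second test has efficiency at least 0.864 relative to the first. In this work, we ask what remains of this guarantee in dimension $p$. For every covariance matrix, the least Pitman efficiency over all distributions with that covariance is determined up to constants free of $p$. The least efficiency over all distributions is of exact order $p^{-1/5}$, and for independent coordinates it is of exact order $p^{-1/8}$. For well-conditioned covariance matrices it is bounded away from zero uniformly over the dimension, without any symmetry assumption. The main tool is an inequality for the covariance matrix of spatial ranks. It also gives a finite-sample power guarantee for a permutation test in every dimension, under second moments alone.

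## 1. Introduction

A standard argument for rank tests is that they may gain a lot and cannot lose much. Hodges and Lehmann [10] showed that the Pitman efficiency of the Wilcoxon test relative to the $t$-test is never below $108/125$.

Chowdhury, Dutta and Genton [5] studied multi-sample location statistics which are built from a kernel and are not normalized by a covariance matrix. The kernel $x-y$ gives the test of [14], which we call the mean test. The kernel $(x-y)/\|x-y\|$ gives the test of [4], called the SS test, which is the Kruskal–Wallis test when $p=1$. In the simulations of [5], the SS test is never much worse than the mean test and is often far better. Since it is meant for use regardless of the dimension, it is natural to ask whether its loss is bounded regardless of the dimension.

The multivariate efficiency bounds known to us concern other statistics or structured models. Efficiencies of normalized spatial rank tests were computed for multivariate $t$ distributions in [13]. Hodges–Lehmann bounds were obtained for pseudo-Mahalanobis ranks under ellipticity in [8], and for optimal transport ranks under elliptical and independent component models in [6]. Coordinatewise ranks can be very inefficient relative to Hotelling's test [1]. The closest work is [3], where the unscaled spatial rank test is shown to be asymptotically at least as powerful as a mean-based test for stationary $\rho$-mixing coordinates, with or without a random scale factor. Results for high-dimensional elliptical models are surveyed in [7]. The sequel [11] to [5] proves uniform-over-dimension consistency under lower bounds on the mean of the kernel.

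Here we impose no model. Let $\tau_j$ be the fraction of the total variance explained by the first $j$ principal components, and let $d=(\operatorname{tr}\Sigma)^2/\operatorname{tr}(\Sigma^2)$. We show that the least efficiency of the SS test relative to the mean test, over distributions with covariance $\Sigma$, is of the order
$$
\psi_\kappa(\Sigma)=\min_{1\le j\le p}\frac{\sqrt{j/d}}{\tau_j^{\kappa}} \tag{1}
$$
with $\kappa=3/5$. For independent coordinates the same holds with $\kappa=3/4$. Thus the favourable comparisons above fail in general, even for a mixture of two centred Gaussian distributions, and (1) identifies the spectra for which a dimension-free guarantee survives.

Section 2 states the inequalities for spatial ranks. Section 3 derives the least efficiency and a finite-sample power guarantee. Section 4 evaluates the efficiency for several covariance structures, and Section 5 describes a bounded kernel which avoids the loss. All proofs are in the Appendix.

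## 2. Main theoretical results

The first subsection introduces the quantities which govern the signal and the noise of the SS test. The second bounds the noise in terms of the signal.

### 2.1. Definitions

Let $\nu$ be a probability measure on $\mathbb R^p$, $p\ge2$, with covariance matrix $\Sigma\ne0$. Denote the eigenvalues of $\Sigma$ by $\lambda_1\ge\dots\ge\lambda_p$, and put
$$
\Lambda_j=\sum_{i\le j}\lambda_i,\qquad T=\Lambda_p,\qquad \tau_j=\Lambda_j/T,\qquad L_\kappa=\max_j \Lambda_j^\kappa/\sqrt j .
$$
Then $\psi_\kappa(\Sigma)=\|\Sigma\|_F/(T^{1-\kappa}L_\kappa)$, where $\|\cdot\|_F$ is the Frobenius norm. Let $X,Y$ be independent with distribution $\nu$, and let $Z=X-Y$. Write $u(z)=z/\|z\|$, with $u(0)=0$.

**Definition 1.** The spatial rank function and the kernel mean are $R(x)=\mathrm E[u(x-Y)]$ and $m(\delta)=\mathrm E[u(Z+\delta)]$. The slope at $\delta\neq0$ is $a(\delta)=\langle m(\delta),\delta\rangle/\|\delta\|^2$. For $\zeta\in\mathbb R^p$, set
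$$
B_\zeta=\mathrm E[R(X+\zeta)R(X+\zeta)^\top],\qquad V_\zeta=\mathrm E[u(Z+\zeta)u(Z+\zeta)^\top].
$$

The matrix $B=B_0$ is the spatial rank covariance matrix, and $V_0$ is the multivariate Kendall's tau matrix.

### 2.2. Uniform-over-$p$ inequalities

In this subsection $c$ and $C$ denote positive absolute constants. The following lemma says that $\nu$ cannot concentrate on small balls unless the slope is large. Let $q(r)=\sup_x\mathrm P(\|X-x\|\le r)$.

**Lemma 2.** *Let $\delta\ne0$, $r_0=\|\delta\|$ and $a=a(\delta)$. Then*

*(a) $a\ge c\,(T+r_0^2)^{-1/2}$;*

*(b) $\mathrm P(\|Z\|\le r)\le 18ar$ for all $r\ge r_0$;*

*(c) $\int_{r_0}^\infty q(r)^2r^{-2}\,dr\le108a$.*

We use it to prove the central inequality of this work.

**Theorem 3.** *Let $\delta\neq0$, $a=a(\delta)$ and $\|\zeta\|\le\|\delta\|$.*

*(a) With $\theta=a^{6/5}L_{3/5}+(a\|\delta\|)^{3/2}$, we have*
$$
\|B_\zeta\|_F\le C\theta,\qquad \|V_\zeta\|_F\le C\theta^{2/3}.
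$$

*(b) If $\nu$ has independent coordinates, then $\|B_\zeta\|_F\le C\{a^{3/2}L_{3/4}+(a\|\delta\|)^{3/2}\}$.*

The slope in any single direction therefore controls the noise in all directions. No density is required.

## 3. Multi-sample location tests

Consider $K\ge2$ independent samples. The $k$th consists of $n_k$ independent observations $Y_{k,i}$ distributed as $X+\mu_k$, and $n=\sum_k n_k$. For an odd function $h$, the statistic of [5] is
$$
S_n=\sum_{k=1}^K n_k\|\bar R_k\|^2,\qquad
\bar R_k=\frac1{nn_k}\sum_{i=1}^{n_k}\sum_{l=1}^K\sum_{i'=1}^{n_l}h(Y_{k,i}-Y_{l,i'}).
$$
The hypothesis $\mu_1=\dots=\mu_K$ is rejected for large $S_n$. The mean test has $h(z)=z$, and the SS test has $h=u$. For the efficiency comparison we assume:

(A1) $\nu$ has a bounded density and finite second moments.

No uniform bound on the density is imposed. Under (A1), $\mathrm E\|Z\|^{-1}<\infty$, and $m$ is differentiable at $0$ with derivative
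$$
A=\mathrm E\left[\frac{I_p-u(Z)u(Z)^\top}{\|Z\|}\right].
$$

Fix $0<\alpha<\beta<1$ and let $n_k/n\to\gamma_k\in(0,1)$. Consider the local alternatives $\mu_k=tb_k/\sqrt n$, where $b=(b_1,\dots,b_K)$ satisfies $\sum\gamma_kb_k=0$ and $\sum\gamma_k\|b_k\|^2=1$. Each test may use any critical value which converges in probability to the upper $\alpha$ quantile of its limiting null distribution.

**Definition 4.** Let $t_{\rm mean}$ and $t_{\rm SS}$ be the least values of $t\ge0$ at which the respective tests have limiting power at least $\beta$. The Pitman efficiency of the SS test is $\operatorname{eff}(\nu,b)=(t_{\rm mean}/t_{\rm SS})^2$.

From now on, $c$, $C$ and the constants implicit in $\asymp$ may depend on $\alpha$ and $\beta$. They never depend on $p$, $K$, $\nu$ or $b$. The two limiting distributions are weighted chi-square distributions with different weights, so we need the following lemma to compare them.

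**Lemma 5.** *Under (A1),*
$$
\operatorname{eff}(\nu,b)\asymp\frac{\|\Sigma\|_F}{\|B\|_F}\sum_{k=1}^K\gamma_k\|Ab_k\|^2 .
$$

The next theorem answers the question raised in the Introduction.

**Theorem 6 (Uniform-over-$p$ least efficiency).** *Let $\Sigma$ be positive definite.*

*(a) Over all $b$ and all $\nu$ satisfying (A1) with covariance $\Sigma$,*
$$
\inf\operatorname{eff}(\nu,b)\asymp\psi_{3/5}(\Sigma).
$$
*This order is attained by a mixture of at most two centred Gaussian distributions.*

*(b) If $\Sigma$ is diagonal and $\nu$ is also required to have independent coordinates, then*
$$
\inf\operatorname{eff}(\nu,b)\asymp\psi_{3/4}(\Sigma).
$$

*If $\lambda_1\le T/2$, then in each part a single $\nu$ attains the stated order for every $b$.*

The loss is caused by inliers. Take $T=1$ and consider a cluster of mass $\varepsilon$ and width $\varepsilon^2$, elongated in one direction. It uses variance of order $\varepsilon^5$ and adds only a bounded amount to $A$. However, its points receive ranks of size $\varepsilon$ from one another, which adds order $\varepsilon^3$ to $B$ in that direction. This is the origin of the exponent $3/5$. Theorem 3 shows that no arrangement of mass, on any number of scales, is worse in order than a single cluster spread over the leading principal components.

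In Theorem 6 the sample size tends to infinity separately for each $\nu$. We next give a guarantee for finite $n$ and arbitrary $p$. Let $K=2$ and $\delta=\mu_1-\mu_2$. Write the pooled sample as $W_1,\dots,W_n$, with the first sample indexed by $J_0$. For a set $J$ of $n_1$ indices, define
$$
U_J=\frac1{n_1(n_1-1)n_2(n_2-1)}\sum_{\substack{i,j\in J\\ i\ne j}}\ \sum_{\substack{k,l\notin J\\ k\ne l}}\langle u(W_i-W_k),u(W_j-W_l)\rangle .
$$
Up to scaling, $U_{J_0}$ is the SS statistic with repeated indices deleted, as in [3, 11]. The permutation test rejects when the fraction of sets $J$ with $U_J\ge U_{J_0}$ is at most $\alpha$. By exchangeability it has level $\alpha$ for every $\nu$.

**Theorem 7 (Uniform-over-$p$ power guarantee).** *For each $\gamma\in(0,1/2]$ there is $C_0=C_0(\alpha,\beta,\gamma)$ with the following property. Let $n\ge C_0$ and $\min(n_1,n_2)\ge\gamma n$. For every $p$ and every $\nu$ with covariance $\Sigma\neq0$, the permutation test has power at least $\beta$ whenever*
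$$
\|\delta\|^2\ge C_0\left\{\frac{\|\Sigma\|_F}{n\,\psi_{3/5}(\Sigma)}+\frac{\operatorname{tr}\Sigma}{n^4}\right\}. \tag{2}
$$

Taking $j=p$ in (1) shows that the second term in (2) is at most the first when $p\le n^6$. In that range, (2) is the usual detection threshold $\|\Sigma\|_F/n$ of the mean test with $n$ replaced by $n\psi_{3/5}(\Sigma)$. The condition involves only the shift and the covariance of the data.

## 4. Comparison of performance

We first consider large classes of distributions and then two specific covariance models.

### 4.1. Worst cases and dimension-free cases

**Corollary 8.** *Consider distributions on $\mathbb R^p$ satisfying (A1).*

*(a) Always $\operatorname{eff}(\nu,b)\ge c\,d^{-1/5}$. The infimum over all $\nu$ and $b$ is of exact order $p^{-1/5}$.*

*(b) For independent coordinates, $\operatorname{eff}(\nu,b)\ge c\,d^{-1/8}$. The infimum over this class is of exact order $p^{-1/8}$.*

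*(c) Always $\operatorname{eff}(\nu,b)\ge c\,\{T/(p\lambda_1)\}^{1/2}$.*

Part (c) gives a dimension-free bound whenever the largest eigenvalue is at most a fixed multiple of the average eigenvalue. In particular, for $\Sigma=I_p$ and $K=2$ the mean test is asymptotically equivalent to Hotelling's $T^2$ test. So the efficiency of the SS test relative to Hotelling's test is bounded below over all isotropic distributions satisfying (A1), in all dimensions.

### 4.2. Two covariance models

*Model 1: equicorrelation.* Let the variances be $1$ and the correlations be $\rho\in[0,1)$. Then $\tau_j\asymp\rho+j/p$ and $1/d\asymp\rho^2+1/p$, so
$$
\psi_{3/5}(\Sigma)\asymp\frac{\rho+p^{-1/2}}{\rho^{3/5}+p^{-1/2}}.
$$
The least efficiency tends to zero exactly when $\rho\to0$ and $p^{5/6}\rho\to\infty$. The simulations in [5] use $\rho=1/2$, for which the loss is bounded whatever the distribution.

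*Model 2: polynomial decay.* Let $\lambda_j=j^{-s}$ for a fixed $s\ge0$. Evaluating the power sums in (1) gives the following orders, with constants depending on $s$.

| Decay exponent | Least efficiency |
|---|---|
| $0\le s\le1/6$ | $1$ |
| $1/6<s<1/2$ | $p^{-(6s-1)/10}$ |
| $s=1/2$ | $p^{-1/5}(\log p)^{1/2}$ |
| $1/2<s<1$ | $p^{-2(1-s)/5}$ |
| $s=1$ | $(\log p)^{-2/5}$ |
| $s>1$ | $1$ |

A uniform-over-$p$ efficiency bound thus exists if and only if $s\le1/6$ or $s>1$.

## 5. Concluding remarks

We have determined, for every covariance matrix, the order of the largest loss from replacing the difference kernel by the spatial sign kernel. Boundedness of the kernel does not force this loss. Let $r$ be the population median of $\|Z\|$, and take the Huber-type kernel $h(z)=z/\max(\|z\|,r)$. Its matrices satisfy $A\succeq I_p/(2r)$ and $B\preceq2\Sigma/r^2$. The proof of Lemma 5 applies unchanged, and the right side there is at least $1/8$. Hence this kernel has efficiency at least $c$ for all $p$ and all $\nu$ satisfying (A1). We have not studied the effect of estimating $r$.

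Our constants are not optimized. Since $p^{-1/5}$ decays slowly, the results do not by themselves establish a large loss at moderate $p$. Also, the matching upper bounds concern Pitman efficiency, and we do not claim a finite-sample converse to Theorem 7.

## Appendix: Proofs of mathematical results

For a random vector $\xi$, write $\|\xi\|_2=(\mathrm E\|\xi\|^2)^{1/2}$. We use the elementary inequality
$$
\|u(z+\zeta)-u(z)\|\le2\|\zeta\|/\|z\|,\qquad z\ne0. \tag{3}
$$
With dominated convergence, it also gives the formula for $A$ in Section 3.

**Proof of Lemma 2.** Let $G\sim N(0,I_p)$ be independent of $X,Y$, and put $t=\langle G,\delta\rangle$. We use the standard representation
$$
u(z)=\sqrt{\pi/2}\;\mathrm E[G\operatorname{sgn}\langle G,z\rangle].
$$
Let $\tilde X=X+\vartheta\delta$, where $\vartheta$ is an independent uniform variable on $[0,1]$. Let $\tilde Y$ be the analogous independent copy built from $Y$. Denote by $f_G$ the conditional density of $\langle G,\tilde X\rangle$ given $G$. Conditionally on $G$,
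$$
t^2\!\int f_G^2=\mathrm E\,(|t|-|\langle G,Z\rangle|)_+\le|t|\,\mathrm P(|\langle G,Z\rangle|<|t|)\le t\,\mathrm E\operatorname{sgn}(\langle G,Z\rangle+t),
$$
where the last step uses the symmetry of $Z$. Averaging over $G$ gives $\mathrm E[t^2\int f_G^2]\le ar_0^2$.

Let $H$ be an independent vector with density $x\mapsto\langle x,\delta\rangle^2/r_0^2$ with respect to $N(0,I_p)$. Then
$$
\mathrm E\int f_H^2\le a,\qquad \mathrm E\langle H,z\rangle^2\le3\|z\|^2\quad\text{for all }z. \tag{4}
$$

(a) A density $f$ with variance $\sigma^2$ gives mass at least $3/4$ to an interval of length $4\sigma$. So $\int f^2\ge9/(64\sigma)$ by the Cauchy–Schwarz inequality. By (4), the variance of $f_H$ has expectation at most $3(T+r_0^2)$. Jensen's inequality now gives (a).

(b) If $\|z\|\le r$, then (4) gives $\mathrm P(|\langle H,z\rangle|\le3r)\ge2/3$. The conditional density of $\langle H,\tilde X-\tilde Y\rangle$ is at most $\int f_H^2$. Hence
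$$
\tfrac23\,\mathrm P(\|\tilde X-\tilde Y\|\le r)\le\mathrm P(|\langle H,\tilde X-\tilde Y\rangle|\le3r)\le6ar .
$$
Since $\|\tilde X-\tilde Y-Z\|\le r_0$, applying this at $2r$ proves (b).

(c) Define $\tilde q$ from $\tilde X$ as $q$ is defined from $X$. Let $F_H(s)=\int_0^sf_H^*$, where $f_H^*$ is the decreasing rearrangement of $f_H$. Every interval of length $6r$ has $f_H$-mass at most $F_H(6r)$. So the argument in (b) gives $\tilde q(r)\le\frac32\mathrm EF_H(6r)$. Hardy's inequality [9, Theorem 327] gives $\int_0^\infty F_H(s)^2s^{-2}ds\le4\int f_H^2$. Therefore
$$
\int_0^\infty\tilde q(r)^2r^{-2}dr\le\tfrac94\cdot6\cdot4a=54a .
$$
Finally, $q(r)\le\tilde q(2r)$ for $r\ge r_0$. ∎

**Proof of Theorem 3.** The assertions are invariant under a common rescaling of $X$, $\delta$ and $\zeta$. So assume $a=1/108$, and let $r_0=\|\delta\|$. For $r\ge r_0$, define $g(r)\ge0$ by $q(r)=g(r)^2\sqrt r$. Since $q$ is nondecreasing, $q(r)^2/r\le\int_r^\infty q(s)^2s^{-2}ds$. Lemma 2 therefore gives, for $r\geq r_0$,
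$$
\mathrm P(\|Z\|\le r)\le r,\qquad g(r)\le1,\qquad \int_{r_0}^\infty g(s)^4\,\frac{ds}s\le1. \tag{5}
$$
Let $\chi_r=\mathbf 1(\|Z\|\le r)$. For any function $\xi$ of $(X,Y)$, the conditional Cauchy–Schwarz inequality gives
$$
\|\mathrm E[\xi\chi_r\mid X]\|_2^2\le q(r)\,\mathrm E[\|\xi\|^2\chi_r]. \tag{6}
$$

*Step 1: removing the shift.* Write $u(Z+\zeta)=h_0+h_1$, where
$$
h_1=\frac Z{\max(\|Z\|,r_0)}=\int_{r_0}^\infty Z\chi_r\,\frac{dr}{r^2}. \tag{7}
$$
By (3), $\|h_0\|\le2r_0/\max(\|Z\|,r_0)=2r_0\int_{r_0}^\infty\chi_rr^{-2}dr$. Also, $\max(\|Z\|,r_0)^{-2}=2\int_{r_0}^\infty\chi_rr^{-3}dr$. From (5), (6) and Minkowski's inequality,
$$
\|\mathrm E[h_0\mid X]\|_2\le2r_0\int_{r_0}^\infty r^{-5/4}dr=8r_0^{3/4},\qquad \|h_0\|_2^2\le8r_0 .
$$
Let $B'$ and $V'$ be the second moment matrices of $\mathrm E[h_1\mid X]$ and $h_1$. On positive semidefinite matrices, the Frobenius norm is monotone and is at most the trace. Hence
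$$
\|B_\zeta\|_F\le2\|B'\|_F+128r_0^{3/2},\qquad\|V_\zeta\|_F\le2\|V'\|_F+16r_0. \tag{8}
$$

*Step 2: one scale and one subspace.* Put $L=L_{3/5}$ and $r_j=(jL^2)^{1/3}$ for $j\geq1$, so that $\Lambda_j\le r_j^{5/2}$. Let $Q$ be an orthogonal projection of rank $j$. We have
$$
\|QZ\|^2\le2\|Q(X-\mathrm EX)\|^2+2\|Q(Y-\mathrm EY)\|^2 .
$$
Multiply by $\chi_r$, and condition on $X$ in the first term and on $Y$ in the second. This gives $\mathrm E[\|QZ\|^2\chi_r]\le4q(r)\Lambda_j$. By (5), the same expectation is at most $r^3$. Thus
$$
\mathrm E[\|QZ\|^2\chi_r]\le4\min(r^3,\ r^{1/2}r_j^{5/2}). \tag{9}
$$
It follows that
$$
\operatorname{tr}(QV')\le8\int_0^\infty\min\{1,(r_j/r)^{5/2}\}\,dr\le14r_j .
$$
Taking $Q$ to project on the leading eigenvectors of $V'$ shows that its $j$th eigenvalue is at most $14L^{2/3}j^{-2/3}$. So $\|V'\|_F\le CL^{2/3}$.

Next let $\varphi(x)=\min(x,1/x)^{1/4}$. By (6) and (9),
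$$
r^{-1}\|\mathrm E[QZ\chi_r\mid X]\|_2\le2g(r)\min(r^{3/4},r^{-1/2}r_j^{5/4})\le2g(r)\,r_j^{3/4}\varphi(r/r_j). \tag{10}
$$

*Step 3: summing over scales and eigenvalues.* Let $\beta_j$ be the $j$th eigenvalue of $B'$, and let $Q$ project on its leading $j$ eigenvectors. By (7), (10) and Minkowski's inequality,
$$
(j\beta_j)^{1/2}\le \{\operatorname{tr}(QB')\}^{1/2}\le2r_j^{3/4}\int_{r_0}^\infty g(r)\varphi(r/r_j)\,\frac{dr}r .
$$
The measure $\varphi(r/r_j)\,dr/r$ on $(0,\infty)$ has mass $8$. Take fourth powers, and use Hölder's inequality and $r_j^3=jL^2$, to get
$$
\beta_j^2\le\frac{CL^2}j\int_{r_0}^\infty g(r)^4\varphi(r/r_j)\,\frac{dr}r .
$$
With $x=r^3/L^2$, comparison with integrals gives
$$
\sum_j j^{-1}\varphi(r/r_j)=\sum_jj^{-1}\min(j/x,x/j)^{1/12}\le25 .
$$
By the last bound in (5), $\|B'\|_F^2\le CL^2$. Together with (8), this proves (a).

*Step 4: independent coordinates.* Let $Y'$ be a third independent copy of $X$, and let $\chi_r'=\mathbf 1(\|X-Y'\|\le r)$. Put $D=\sum_iD_i$, where
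$$
D_i=(X_i-Y_i)^2+(X_i-Y_i')^2+(Y_i-Y_i')^2 .
$$
By symmetry in $Y$ and $Y'$,
$$
\|\mathrm E[QZ\chi_r\mid X]\|_2^2=\mathrm E[\langle QZ,Q(X-Y')\rangle\chi_r\chi_r']\le\mathrm E[\|QZ\|^2\chi_r\chi_r']\le\mathrm E[\|QZ\|^2;D\le6r^2]. \tag{11}
$$
Exchanging $X_i$ and $Y_i$ preserves the joint distribution and $D$, and changes the sign of $Z_i$ only. So the matrix $\mathrm E[ZZ^\top;D\le6r^2]$ is diagonal.

Its $i$th diagonal entry is at most $6\Sigma_{ii}\mathrm P(D\le18r^2)$. If $\Sigma_{ii}>r^2$, this follows from $Z_i^2\le D$. If $\Sigma_{ii}\le r^2$, then $\mathrm P(D_i\le12r^2)\ge1/2$ by Markov's inequality, and by independence the entry is at most
$$
2\Sigma_{ii}\mathrm P(D-D_i\le6r^2)\le4\Sigma_{ii}\mathrm P(D\le18r^2).
$$
Moreover, $\mathrm P(D\le18r^2)\le q(5r)\mathrm P(\|Z\|\le5r)\le Cg(5r)^2r^{3/2}$. Since also $\|QZ\|^2\le D$, the right side of (11) is at most $Cg(5r)^2r^{3/2}\min(r^2,\Lambda_j)$.

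Now take $L=L_{3/4}$ and $r_j=(jL^2)^{1/3}$, so that $\Lambda_j\le r_j^2$. We obtain
$$
r^{-1}\|\mathrm E[QZ\chi_r\mid X]\|_2\le Cg(5r)\,r_j^{3/4}\varphi(r/r_j).
$$
Step 3 applies with $g(5r)$ in place of $g(r)$, and (b) follows. ∎

**Proof of Lemma 5.** Let $\bar\rho_k$ be the average of $R(Y_{k,i}-\mu_k)$ over the $k$th sample. The kernel $u$ is bounded and, under (A1), $R$ is continuous. So for $k\ne l$, the Hoeffding decomposition gives
$$
\frac1{n_kn_l}\sum_{i,i'}u(Y_{k,i}-Y_{l,i'})=m(\mu_k-\mu_l)+\bar\rho_k-\bar\rho_l+o_P(n^{-1/2}).
$$
For $k=l$ the sum vanishes. The central limit theorem yields $S_n\Longrightarrow\|\xi+t\eta\|^2$, where
$$
\eta=(\sqrt{\gamma_k}Ab_k)_k,\qquad \xi\sim N(0,\Pi\otimes B),\qquad \Pi_{kl}=\mathbf 1(k=l)-\sqrt{\gamma_k\gamma_l}.
$$
For the mean test the same holds with $(A,B)$ replaced by $(I_p,\Sigma)$. Note that $B\ne0$, because $\mathrm E\langle X,R(X)\rangle=\frac12\mathrm E\|Z\|>0$.

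Put $\sigma=\|\Pi\otimes B\|_F=\sqrt{K-1}\,\|B\|_F$ and $x=t^2\|\eta\|^2/\sigma$. Then $\operatorname{Var}\|\xi\|^2=2\sigma^2$. The difference $\Delta=\|\xi+t\eta\|^2-\|\xi\|^2$ has mean $x\sigma$ and variance at most $4x\sigma^2$. The critical value satisfies $c_\alpha\le\mathrm E\|\xi\|^2+\sigma\sqrt{2/\alpha}$. So by Chebyshev's inequality, the limiting power exceeds $\beta$ when $x\ge C$.

For the converse we use the Carbery–Wright inequality [2]: a nonzero polynomial $f$ of degree at most two in a standard Gaussian vector satisfies $\mathrm P(|f|\le\epsilon\|f\|_2)\le C'\sqrt\epsilon$, with an absolute constant $C'$. Apply it to $f=\|\xi\|^2-c_\alpha$, for which $\|f\|_2\ge\sigma$. The limiting power is at most
$$
\alpha+\mathrm P(|f|\le\epsilon\sigma)+\mathrm P(|\Delta|>\epsilon\sigma)\le\alpha+C'\sqrt\epsilon+(x+2\sqrt x)/\epsilon .
$$
Choosing $\epsilon$ small shows that this is below $\beta$ when $x\le c$. Thus $t_{\rm SS}^2\asymp\sqrt{K-1}\,\|B\|_F/\|\eta\|^2$. In the same way, $t_{\rm mean}^2\asymp\sqrt{K-1}\,\|\Sigma\|_F$. ∎

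**Proof of Theorem 6.** Let $\kappa=3/5$ in (a) and $\kappa=3/4$ in (b).

*Lower bounds.* Let $a_0$ be the smallest eigenvalue of $A$, and let $\delta\to0$ along a corresponding eigenvector. Then $a(\delta)\to a_0$. Lemma 2(a) gives $a_0^2T\ge c$, and Theorem 3 gives
$$
\|B\|_F\le Ca_0^{2\kappa}L_\kappa\le Ca_0^2T^{1-\kappa}L_\kappa .
$$
Since $\sum\gamma_k\|Ab_k\|^2\ge a_0^2$, Lemma 5 yields $\operatorname{eff}(\nu,b)\ge c\psi_\kappa(\Sigma)$.

*Upper bounds.* By rescaling and an orthogonal change of coordinates, which is a permutation in (b), assume $T=1$ and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. Our examples have the form $X\mid\Gamma\sim N(0,\Gamma)$, where $\Gamma$ is a random diagonal matrix with $\mathrm E\Gamma=\Sigma$. In each of them $\Gamma$ is bounded below by a fixed positive definite matrix, so (A1) holds. Let $\Gamma'$ be the corresponding matrix for $Y$, and let $Q$ project on the first $j$ coordinates.

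We first show that, for a fixed matrix $\Gamma_*$,
$$
\mathrm P(\Gamma=\Gamma_*)\ge\varepsilon\ \text{ and }\ \operatorname{tr}(Q\Gamma_*)\ge\tfrac12\operatorname{tr}\Gamma_*
\quad\Longrightarrow\quad\|B\|_F\ge\frac{\varepsilon^3}{36\sqrt j}. \tag{12}
$$
Write $\mathrm E_*$ for expectation given $\Gamma=\Gamma_*$. We have $\mathrm E_*[X\mid Z,\Gamma']=\Gamma_*(\Gamma_*+\Gamma')^{-1}Z$, and these matrices are diagonal. So every value of $\Gamma'$ contributes a nonnegative amount to $\mathrm E_*\langle QX,u(Z)\rangle$. Keep only $\Gamma'=\Gamma_*$. With $Z_*\sim N(0,2\Gamma_*)$,
$$
\mathrm E_*\langle QX,R(X)\rangle\ge\frac\varepsilon2\,\mathrm E\frac{\|QZ_*\|^2}{\|Z_*\|}\ge\frac\varepsilon2\,\frac{(\mathrm E\|QZ_*\|)^2}{\mathrm E\|Z_*\|}\ge\frac{\varepsilon\operatorname{tr}(Q\Gamma_*)}{3\sqrt{2\operatorname{tr}\Gamma_*}} .
$$
The last step uses $(\mathrm E\|\xi\|)^2\ge\mathrm E\|\xi\|^2/3$ for centred Gaussian $\xi$. This follows from Hölder's inequality and $\mathrm E\|\xi\|^4\le3(\mathrm E\|\xi\|^2)^2$. By the Cauchy–Schwarz inequality,
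$$
\sqrt j\,\|B\|_F\ge\operatorname{tr}(QB)\ge\varepsilon\,\frac{(\mathrm E_*\langle QX,R(X)\rangle)^2}{\operatorname{tr}(Q\Gamma_*)}\ge\frac{\varepsilon^3}{36},
$$
which proves (12).

*Case 1: $\lambda_1>1/2$.* Here $\psi_\kappa(\Sigma)\ge d^{-1/2}>1/2$. Take $\nu=N(0,\Sigma)$. By (12) with $j=1$, $\|B\|_F\ge1/36$. The matrix $A$ is diagonal, and differentiating the Gaussian density gives $A_{11}=\mathrm E[Z_1^2/\|Z\|]/(2\lambda_1)\le1$. For shifts along the first axis, Lemma 5 gives $\operatorname{eff}(\nu,b)\le C$, as required.

*Case 2: $\lambda_1\le1/2$.* Split the coordinates into two blocks whose eigenvalue sums $w_1,w_2$ lie in $[1/4,3/4]$. Suppose $\xi=(\xi^{(1)},\xi^{(2)})$ is centred Gaussian with diagonal covariance and block traces $v_1,v_2>0$. We have $\|\xi\|\ge\|\xi^{(1)}\|^{w_1}\|\xi^{(2)}\|^{w_2}$. Each $\|\xi^{(s)}\|^2/v_s$ is a convex combination of $\chi_1^2$ variables, and $x\mapsto x^{-w_s/2}$ is convex. Since $w_s\le3/4$ and the blocks are independent,
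$$
\mathrm E\|\xi\|^{-1}\le Cv_1^{-w_1/2}v_2^{-w_2/2}. \tag{13}
$$

Let $j$ attain the maximum in $L_\kappa$, and put
$$
\tau=\tau_j,\qquad\Gamma_1=(Q\Sigma+\tau\Sigma)/4,\qquad\Gamma_0=\Sigma-\Gamma_1 .
$$
Then $\Gamma_1\succeq\tau\Sigma/4$, $\Gamma_0\succeq\Sigma/2$ and $\operatorname{tr}(Q\Gamma_1)\ge\tau/4=\frac12\operatorname{tr}\Gamma_1$.

For (a), let $\varepsilon=\tau^{1/5}/2$ and
$$
\nu=\varepsilon\,N(0,\Gamma_1/\varepsilon)+(1-\varepsilon)\,N\big(0,\Gamma_0/(1-\varepsilon)\big).
$$
By (12), $\|B\|_F\ge cL_{3/5}$. Conditioning on the components of $X$ and $Y$ and using (13),
$$
\mathrm E\|Z\|^{-1}\le C\{1+\varepsilon^2(\varepsilon/\tau)^{1/2}\}\le C .
$$

For (b), let $\ell=1+\frac14\log(1/\tau)$. Take independent $N_i\sim\operatorname{Poisson}(\ell\lambda_i)$ and set
$$
\Gamma=\Gamma_1+\Gamma_0\operatorname{diag}\big(N_i/(\ell\lambda_i)\big).
$$
Then $X$ has independent coordinates, and $\mathrm P(\Gamma=\Gamma_1)=e^{-\ell}=\tau^{1/4}/e$. By (12), $\|B\|_F\ge cL_{3/4}$. The block traces $v_1,v_2$ of $\Gamma+\Gamma'$ are independent. They satisfy $v_s\ge\tau/8+M_s/(2\ell)$, where $M_s\sim\operatorname{Poisson}(2\ell w_s)$. Separating the event $M_s=0$ and using Jensen's inequality,
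$$
\mathrm E\,v_s^{-w_s/2}\le(8/\tau)^{w_s/2}e^{-2\ell w_s}+\Big(\mathrm E\frac{4\ell}{M_s+1}\Big)^{w_s/2}\le8^{w_s/2}+(2/w_s)^{w_s/2}\le C .
$$
So (13) again gives $\mathrm E\|Z\|^{-1}\le C$.

In both examples $A\preceq CI_p$. Lemma 5 gives $\operatorname{eff}(\nu,b)\le C\|\Sigma\|_F/L_\kappa=C\psi_\kappa(\Sigma)$ for every $b$. ∎

**Proof of Theorem 7.** We follow the two-moment approach to permutation tests of [12], with Theorem 3 supplying the moments. Constants may now depend on $\gamma$. Let $m=m(\delta)$, take $\theta$ from Theorem 3(a), and put
$$
\phi_0=\|m\|^2,\qquad\phi_1=\theta,\qquad\phi_2=\theta^{2/3},\qquad\omega=\phi_1/n+\phi_2/n^2 .
$$

For distinct indices let $F_{ikjl}=\langle u(W_i-W_k),u(W_j-W_l)\rangle$. Let $S$ consist of $s$ of the indices $i,k$ and $s'$ of the indices $j,l$. Then $\mathrm E[F_{ikjl}\mid W_S]$ is the inner product of two independent vectors. By Theorem 3(a), their second moment matrices have Frobenius norms at most $C\phi_s$ and $C\phi_{s'}$. Hence
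$$
\|\mathrm E[F_{ikjl}\mid W_S]\|_2^2\le C\phi_s\phi_{s'}. \tag{14}
$$

Suppose two such terms $F,F'$ share exactly the index set $S$. They are conditionally independent given $W_S$. So both $|\mathrm E[FF']|$ and $|\operatorname{Cov}(F,F')|$ are at most the average of their two bounds in (14). The covariance is zero if $S$ is empty. For given $F$ and $S$, there are at most $Cn^{4-|S|}$ choices of $F'$. Consequently,
$$
\mathrm EU_{J_0}=\|m\|^2,\qquad \operatorname{Var}U_{J_0}\le C\!\!\sum_{(s,s')\ne(0,0)}\!\!\frac{\phi_s\phi_{s'}}{n^{s+s'}}\le C(\|m\|^2\omega+\omega^2). \tag{15}
$$
For $i\neq j$, let $G_{ij}=\sum_{k,l}F_{ikjl}$, summed over distinct $k,l\notin\{i,j\}$. The same count, now with $s,s'\ge1$, gives $\mathrm EG_{ij}^2\le Cn^6\omega^2$.

Let $J$ be uniformly distributed and independent of the data, and put $\eta_i=\mathbf 1(i\in J)-n_1/n$. The array $F_{ikjl}$ is antisymmetric in $(i,k)$ and in $(j,l)$. Evaluating $\frac14\sum(\eta_i-\eta_k)(\eta_j-\eta_l)F_{ikjl}$ in two ways therefore gives
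$$
n_1(n_1-1)n_2(n_2-1)\,U_J=\sum_{i\ne j}\eta_i\eta_jG_{ij}.
$$
The $\eta_i$ are exchangeable, bounded by $1$ in absolute value, and sum to zero. Multiplying their sum by $\eta_1^2\eta_2$ and by $\eta_1\eta_2\eta_3$ shows that
$$
|\mathrm E\eta_1^2\eta_2\eta_3|\le\frac2{n-2},\qquad|\mathrm E\eta_1\eta_2\eta_3\eta_4|\le\frac6{(n-2)(n-3)} .
$$
Using $2|G_{ij}G_{kl}|\le G_{ij}^2+G_{kl}^2$, the second moment of $\sum\eta_i\eta_jG_{ij}$ given the data is at most $16\sum G_{ij}^2$. Thus $\mathrm EU_J^2\le C\omega^2$.

On the event $U_{J_0}\ge\|m\|^2/2$, the permutation $p$-value is at most $4\mathrm E[U_J^2\mid W_1,\dots,W_n]/\|m\|^4$. By (15) and the Chebyshev and Markov inequalities,
$$
\mathrm P(\text{no rejection})\le C\left(\frac\omega{\|m\|^2}+\frac{\omega^2}{\|m\|^4}\right). \tag{16}
$$

It remains to bound $\omega/\|m\|^2$. Put $a=a(\delta)$ and $\mu=a\|\delta\|$, so that $0<\mu\le\|m\|$. Define $x=a^{6/5}L_{3/5}/(n\mu^2)$ and $y=1/(n^2\mu)$. Then
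$$
\omega/\mu^2=x+\sqrt y+\{(x+\sqrt y)\,y\}^{2/3}.
$$
Let $M=T^{2/5}L_{3/5}=\|\Sigma\|_F/\psi_{3/5}(\Sigma)$, and note that $M\le T$. By Lemma 2(a),
$$
x\le C\left(\frac M{n\|\delta\|^2}+\frac1n\right),\qquad y^2\le C\left(\frac T{n^4\|\delta\|^2}+\frac1{n^4}\right).
$$
Under (2) and $n\ge C_0$, both are at most $C/C_0$. For $C_0$ large, the right side of (16) is at most $1-\beta$. ∎

**Proof of Corollary 8.** The Cauchy–Schwarz inequality gives $\tau_j\le\sqrt{j/d}$ and $d\le p$. Hence
$$
\psi_\kappa(\Sigma)\ge d^{-(1-\kappa)/2}\ge p^{-(1-\kappa)/2}.
$$
For $\Sigma=\operatorname{diag}(\sqrt p,1,\dots,1)$ we have $d\asymp p$ and $\tau_1\asymp p^{-1/2}$. Taking $j=1$ in (1) gives $\psi_\kappa(\Sigma)\le Cp^{-(1-\kappa)/2}$. With Theorem 6, this proves (a) and (b). For (c), use $\tau_j^{3/5}\le\tau_j^{1/2}\le(j\lambda_1/T)^{1/2}$ and $d\le p$ in (1). ∎
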